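# THE ROBBINS-ISBELL FINITE MEMORY PROBLEM WITH RESTLESS COINS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** In the finite memory bandit problem the choice of coin may depend only on the last $r$ tosses. We ask what this restriction costs when the outcomes are generated by a known hidden Markov chain with $n$ states, which the experimenter cannot influence. Some nonrandomized rule with memory $r$ always comes within $C\log n/\log r$ of the best limiting average payoff attainable with unlimited memory. No mixing or observability condition is needed.

A logarithmic rate cannot be avoided. For every large $r$ there is a chain with $O(\log^4 r)$ states, and $O(\log r)$ coins and outcomes, on which every rule with memory $r$ loses at least $c/\log^2 r$. A slightly weaker bound holds with two coins. The exact power of $\log r$ is not determined.

For randomized rules the upper bound extends to arbitrary fixed sequences of outcomes. The comparison is then with a given finite collection of automata, and $n$ is replaced by their total number of states.

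**2. Introduction.** Robbins [11] asked how well one can choose between two coins when only the last $r$ tosses are remembered. His rule was improved by Isbell [8], by Smith and Pyke [14] and, through randomization, by Samuels [12]. Cover and Hellman [4] replaced the record of recent tosses by a finite automaton. In all of this work the tosses of a coin are independent and identically distributed, and for fixed biases even Robbins' rule has a loss exponentially small in $r$.

Smith and Pyke hoped that their methods would carry over to more general models. Their rules hold on to a coin until a long test goes against it, and use the pattern of past choices to keep their place in the test. We use both ideas for coins which change with time, whether they are tossed or not. The new difficulty is that good play may rest on a chain of deductions reaching far into the past. One toss of another coin can break the chain. Moreover, a poor stretch may mean either that the chain has been broken or that all the coins are poor for the moment.

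There are $k\ge2$ coins and a finite set of outcomes, each carrying a payoff in $[0,1]$. A *table* $\omega=(\omega_1,\omega_2,\dots)$ lists the outcome which each coin would give at each toss. It does not depend on the experimenter's choices, and he sees only the entry for the coin he tosses. A *rule with memory $r$* assigns a coin to each possible record of the last $r$ coins and outcomes. A *randomized* rule assigns a distribution on the coins. As in [8] and [14], our rules must work from every initial record.

A *plan* is a function from finite strings of outcomes to coins. What remains of a plan after some tosses is again a plan, called its *continuation*. We compare rules with the plans of a class $\Sigma$ in two problems.

PROBLEM I. There is a hidden process $Z_0,Z_1,\dots$ with $n\ge2$ states. Given the past, the pair $(Z_t,\omega_t)$ has a known distribution depending only on $Z_{t-1}$. The class $\Sigma$ consists of all plans, and we set $N=n^2$.

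PROBLEM II. The table is arbitrary and unknown. The class $\Sigma$ consists of $N\ge2$ given plans and contains the continuations of its members. Thus $\Sigma$ may be the set of states of finitely many deterministic automata. Here we let $Z_t$ denote the part of the table after toss $t$, so that the Markov property holds trivially.

In either problem let $U_L(z)$ be the largest expected total payoff of a plan of $\Sigma$ in $L$ tosses, given $Z_0=z$. The maximizing plan may depend on $z$. For every $\sigma\in\Sigma$,

$$E[\text{payoff of }\sigma\text{ in tosses }s+1,\dots,s+\ell\mid\text{past up to }s]\le U_\ell(Z_s).\tag{2.1}$$

In Problem I put $v(z)=\limsup U_L(z)/L$. Under a rule with finite memory, the hidden state and the record together form a finite Markov chain, so the expected average payoff has a limit. The *loss* of the rule is $v(z)$ minus this limit. Throughout, $C$ and $c$ denote positive absolute constants.

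If the outcomes of all the coins were shown, these would be problems of prediction, for which a short memory is known to suffice. Feder, Merhav and Gutman [6] proved this for comparison with automata. For stationary hidden Markov chains, the theorem of Sharan, Kakade, Liang and Valiant [13] gives a loss of at most $\varepsilon$ with memory $O(\varepsilon^{-2}\log n)$, however slowly the chain mixes.

For partially observed control, Yu and Bertsekas [15] proved near optimality of finite controllers, without a rate, when the optimal value is constant. Results on finite windows such as [5] and [9] assume that the filter forgets its initial condition, and the restless bandit bounds of [10] depend on mixing times. In general controlled models, windows need not be nearly optimal at all [3].

The closest earlier work is that of Feige, Koren and Tennenholtz [7], on Problem II with a finite horizon $L$ and no restriction on memory. They obtained a regret per toss of order $(\log L)^{-1/4}$, apart from a factor $\log\log L$ and a power of $N$. They also proved a lower bound of order $(\log L)^{-3/2}$. We take two devices from them: guessing the state of the competitor at random, and hiding the identity of the coins by random permutations.

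Theorem 3.1 improves their upper bound to $C\log N/\log L$, and proves the same bound in Problem I. Section 4 converts it into rules, so that in Problem I memory $n^{C/\varepsilon}$ always suffices for a loss of $\varepsilon$. Section 5 shows that memory $\exp(c\varepsilon^{-1/2})$ can be necessary when the numbers of states, coins and outcomes are all $O(\varepsilon^{-2})$. The short memory theorem of [13] therefore has no polynomial counterpart for bandits.

A *strategy* may randomize and has unlimited memory, but is not told $Z_0$. A strategy of length $L$ has *regret $D$* if, for every $z$, its expected total payoff is at least $U_L(z)-DL$. For fixed $L$ and each $z$, choose a plan $\sigma^z\in\Sigma$ attaining $U_L(z)$, and let $\sigma_s^z$ be its continuation after $s$ tosses.

LEMMA 2.1. *There are finitely supported distributions $\mu_0,\dots,\mu_L$ on plans, not depending on $z$, such that*

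$$\nu_s:=P_z(\sigma^z_s\in\cdot\mid Z_s)\le N\mu_s.$$

*A plan drawn from $\nu_s$ has, together with $(\omega_t)_{t>s}$, the same joint distribution as $\sigma_s^z$ has.*

PROOF. In Problem II let $\mu_s$ be uniform on $\Sigma$. In Problem I let it be the average of the at most $n^2$ distributions $P_z(\sigma_s^z\in\cdot\mid Z_s=z')$. The last statement holds because $\sigma_s^z$ and $(\omega_t)_{t>s}$ are independent given $Z_s$. ∎

**3. The class of procedures $S_j$.** We show how to improve any strategy. Fix a strategy of length $\ell$ with regret $D\ge0$, to be called the *old strategy*. Let $m\ge1$, $P=3^m$ and $L=P\ell$.

Cut the $L$ tosses into *periods* $1,\dots,P$ of $\ell$ tosses each. The payoff of a period is the average payoff of its tosses. We add fictitious periods $t\le0$ and $t>P$, in which nothing is tossed and the payoff is $0$. To *draw a plan* means to draw it from $\mu_s$, where $s$ is the number of real tosses made so far. Put

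$$\varphi(a)=\eta(a-\kappa a^2),\qquad \kappa=1/16,\qquad \eta=1/128.$$

DEFINITION. For each integer $u$, the procedure $S_j(u)$ occupies periods $u+1,\dots,u+3^j$ and ends with a plan in hand. The procedure $S_0(u)$ uses the old strategy for one period and then draws a plan. With $h=3^j$, the procedure $S_{j+1}(u)$ has three parts of $h$ periods each.

(i) Use the old strategy afresh in each period of the first third.

(ii) Carry out $S_j(u+h)$. Let $\Delta$ be the average payoff of this second third minus that of the first.

(iii) With probability $(1+\varphi(\Delta))/2$, *keep* the plan in hand and follow it through the last third, ending with its continuation. Otherwise *retry*, that is, carry out $S_j(u+2h)$.

The *new strategy* chooses $j$ uniformly from $\{0,\dots,m-1\}$, and then a residue class modulo $3^j$ uniformly. It carries out $S_j(u)$ for every $u$ in that class.

The idea is that whenever $S_j$ does badly, step (iii) makes it more likely that the plan in hand is the right one. This cannot go on for many values of $j$. The quadratic term of $\varphi$ counts erratic payoffs against a plan, which is safe because the payoffs of the right plan are already close to those of the old strategy.

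LEMMA 3.1. *The new strategy has regret $\frac34D+700m^{-1}\log N$.*

PROOF. Fix $z$, and call the table together with the hidden states the *environment*. Let $x_t$ be the payoff of $\sigma^z$ in period $t$. Let $b_t$ be the conditional expectation, given the environment, of the payoff of the old strategy in period $t$. It depends only on the entries of the table in that period. Put $\rho=\sum_tE(x_t-b_t)$. All sums over $u$ below run over the integers, and all sums over $j$ run from $0$ to $m-1$.

*Two second moment bounds.* Let $d_t$ be the conditional expectation of $x_t-b_t$, given the environment before period $t$. By (2.1), $-1\le d_t\le D$. Hence $\rho\le DP$ and $d_t^2\le|d_t|\le2D-d_t$. The variables $x_t-b_t-d_t$ are orthogonal and have variance at most $1$. Therefore, with $h=3^j$,

$$q_j:=\sum_uE\Big[\frac1h\sum_{t=u+1}^{u+h}(x_t-b_t)\Big]^2\le4DP-2\rho+\frac{2P}h.\tag{3.1}$$

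Let $B_j(u)$ be the average of $b_{u+1},\dots,b_{u+h}$, and put $Q_j=\sum_uB_j(u)^2$. Three numbers with mean $B$ satisfy $(B'-B'')^2\le2(B'^2+B''^2+B'''^2-3B^2)$. It follows that

$$\sum_u[B_j(u+h)-B_j(u)]^2\le6(Q_j-Q_{j+1}).$$

In $S_{j+1}(u)$ let $\delta$ be $B_j(u+h)$ minus the average payoff of the first third, and put $e_j=\sum_uE\delta^2$. Given the environment, the payoffs of the periods in the first third are independent with means $b_t$. Their randomness adds at most $P/h$ to $e_j$. Since $Q_0\le P$,

$$\sum_je_j\le8P.\tag{3.2}$$

*A comparison procedure.* For the analysis only, define procedures $S_j^*(u)$ as follows. The procedure $S_0^*$ is $S_0$ with the plan drawn from $\nu_s$. The procedure $S_{j+1}^*$ begins with part (i), and decides in advance by a fair coin whether to keep or to retry. If it keeps, it carries out $S_j^*$ in the second third and follows the resulting plan in the last. If it retries, it carries out $S_j$ in the second third and $S_j^*$ in the last.

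The plan with which $S_j^*$ ends was drawn from some $\nu_s$, at a time determined by the fair coins, and has been followed ever since. By Lemma 2.1, its later payoffs and the corresponding $b_t$ have the same joint distribution as the $x_t$ and $b_t$.

The *surplus* over a stretch of periods is the average over that stretch of the payoff minus $b_t$. Let $\alpha_j$ and $\beta_j$ be the first and second moments of the surplus of $S_j(u)$, each summed over $u$. Define $\alpha_j^*$ and $\beta_j^*$ in the same way from $S_j^*(u)$. All four are at most $P$ in absolute value, and $\alpha_0^*=0$. The surplus of $S_{j+1}^*$ is the mean of the surpluses of its thirds, so

$$\alpha_{j+1}^*=\frac{\alpha_j^*}3+\frac{\rho+\alpha_j}6,\qquad
\beta_{j+1}^*\le\frac{P}{3^{j+1}}+\frac{\beta_j^*}3+\frac{q_j+\beta_j}6.$$

Summing over $j$ gives

$$\sum_j\alpha_j^*\ge\frac14\Big(m\rho+\sum_j\alpha_j\Big)-\frac32P,\qquad
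\sum_j\beta_j^*\le\frac14\sum_j(q_j+\beta_j)+\frac94P.\tag{3.3}$$

*An information inequality.* Given the environment, $S_j^*(u)$ and $S_j(u)$ are two distributions on the same finite set, namely the possible records of all random choices. Let $K_j(u)\ge0$ be the expected relative entropy of the first with respect to the second. Lemma 2.1 gives $K_0(u)\le\log N$. By the chain rule,

$$K_{j+1}(u)=\tfrac12K_j(u+h)+\tfrac12K_j(u+2h)-\tfrac12g_j(u),$$

where

$$g_j(u)=E^*\log(1+\varphi(\Delta))+E\log(1-\varphi(\Delta)).$$

Here the second third is played by $S_j^*$ under $E^*$, and by $S_j$ under $E$.

Iterating the recursion and using $K_m(u)\ge0$, we get $\sum_jEg_j(u+\theta_j)\le2\log N$. The random shifts $\theta_j\in[0,P-3^{j+1}]$ have distributions not depending on $u$. The function $g_j$ vanishes when all the periods concerned are fictitious, so the left side is $0$ unless $|u|<P$. Summing over $u$,

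$$\sum_j\sum_ug_j(u)\le4P\log N.\tag{3.4}$$

We now use $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, as in the second order bounds of [2]. For $|a|\le1$ we have $\varphi(a)^2\le\eta\kappa a^2/4$, whence

$$\log(1+\varphi(a))\ge\eta(a-\tfrac54\kappa a^2),\qquad
\log(1-\varphi(a))\ge\eta(-a+\tfrac34\kappa a^2).$$

Write $\Delta=A+\delta$, where $A$ is the surplus of the second third. Then $\frac23A^2-2\delta^2\le\Delta^2\le\frac32A^2+3\delta^2$, and $\delta$ has the same distribution under $E$ and $E^*$. Consequently

$$\eta^{-1}\sum_ug_j(u)\ge\alpha_j^*-\alpha_j-2\kappa\beta_j^*+\tfrac12\kappa\beta_j-6\kappa e_j.$$

Sum this over $j$ and apply (3.1)–(3.4). The terms in $\beta_j$ cancel, leaving

$$\frac34\sum_j\alpha_j\ge m\Big(\frac{5\rho}{16}-\frac{DP}8\Big)-(512\log N+5)P.\tag{3.5}$$

*Conclusion.* The new strategy carries out $S_j(u)$ with probability $m^{-1}3^{-j}$. The expected sum of its period payoffs is therefore $\sum_tEb_t+m^{-1}\sum_j\alpha_j$. By (3.5), and since $N\ge2$, this falls short of $\sum_tEx_t$ by at most

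$$\tfrac7{12}\rho+\tfrac16DP+700Pm^{-1}\log N.$$

The lemma follows from $\rho\le DP$. ∎

THEOREM 3.1. *In Problems I and II there is, for every $L\ge2$, a strategy of length $L$ with regret $C\log N/\log L$.*

PROOF. Any strategy of length $L_0=1$ has regret $1$. Put

$$D_i=(7/8)^i,\qquad m_i=\lceil5600D_i^{-1}\log N\rceil,\qquad L_{i+1}=3^{m_i}L_i.$$

By Lemma 3.1 and induction, some strategy of length $L_i$ has regret $D_i$. Summing a geometric series gives $\log L_{i+1}\le CD_i^{-1}\log N$.

Take the largest $i$ with $L_i\le\sqrt L$. Then $D_i\le2C\log N/\log L$. By (2.1), repeating this strategy as often as it fits into $L$ tosses gives regret $D_i+L^{-1/2}$. ∎

In Problem II the proof does not use the finiteness of the set of outcomes. It therefore covers real payoffs in $[0,1]$, as in [7].

**4. The rules $R_r$.** A rule has no clock, so it must mark time with its own choices. Let $r\ge16$ and $\ell=\lfloor\sqrt r\rfloor-2$. For $2\le r<16$ the theorems of this section are trivial when $C$ is large enough.

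Take the strategy of length $\ell$ from Theorem 3.1. Describe it by the conditional probabilities of the next coin, given the coins and outcomes since it began. This description produces the same distribution of play on every table. A *marker* is a string of $\ell+1$ tosses of coin 1 followed by one toss of coin 2.

DEFINITION. The rule $R_r$ looks for the most recent marker in its record.

(i) If fewer than $\ell(\ell+1)$ tosses have followed that marker, it makes the next toss of the following program. The program consists of $\ell$ *segments* of $\ell$ tosses, each followed by one toss of coin 2. In each segment the strategy is used afresh.

(ii) Otherwise, or if there is no marker, it tosses coin 2 if the last $\ell+1$ tosses were all of coin 1, and coin 1 if they were not.

From any initial record a marker is completed within $F=\ell^2+2\ell+2\le r$ tosses. No marker can be completed during the program which follows, because every segment lies between two tosses of coin 2. From then on the play consists of *frames* of exactly $F$ tosses, each a program followed by a marker. The tosses outside the segments make up a fraction at most $2/\ell$ of a frame. Applying Theorem 3.1 and (2.1) to each segment proves the following.

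THEOREM 4.1. *In Problem II, for each $r\ge2$, there is a randomized rule with memory $r$, depending only on $\Sigma$, with the following property. For every table, initial record, $\sigma\in\Sigma$ and $T$, its expected payoff in the first $T$ tosses falls short of that of $\sigma$ by at most $CT\log N/\log r+2r$.*

In Problem I the randomization can be removed.

THEOREM 4.2. *For every hidden Markov chain with $n\ge2$ states as in Problem I, and every $r\ge2$, there is a nonrandomized rule with memory $r$, depending on the chain, whose loss is at most $C\log n/\log r$ from every initial state and record.*

PROOF. The strategy used in the segments is a mixture of plans. Draw $\sigma_1,\dots,\sigma_\ell$ independently from this mixture, once and for all, and use $\sigma_i$ in the $i$th segment of every frame.

Suppose that a frame begins in the hidden state $z$. The choices do not affect the chain, so the expected average payoff of the $i$th segment depends only on $z$, $i$ and $\sigma_i$. By Hoeffding's inequality, the mean of these $\ell$ quantities falls below its expectation by more than $(\ell^{-1}\log n)^{1/2}$ with probability at most $n^{-2}$. Some choice of the plans therefore avoids this for all $n$ states.

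With this choice, Theorem 3.1 and (2.1) show that in each frame the rule falls short of any plan, in expectation and per toss, by at most

$$C\log n/\log\ell+(\ell^{-1}\log n)^{1/2}+2/\ell.$$

This is at most a constant times $\log n/\log r$. ∎

**5. A class of chains which require long memory.** In these chains a player follows one of several tracks. A string of zeros may be a pause common to all tracks, or a fault of his own track. If he waits, he suffers the faults. If he leaves, he loses what he had learned about his track. Pauses and faults occur on $m-1$ time scales, and the chain needs only a power of $m$ states to produce them.

We begin with the game of tracks by itself. Let $m\ge3$, $T=2^m$ and $\gamma=1/54$, and let $k$ be a prime with $3m<k\le6m$. The *tracks* are the residues modulo $k$. For each $j=2,\dots,m$, three nonzero tracks are assigned *level* $j$. The remaining tracks have no level.

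Tosses are *live* or *dead*, and the first is live. Each live toss is followed by an independent *pause* of $\xi$ dead tosses. For $j=2,\dots,m$, with probability $1/(m2^j)$ the length $\xi$ is geometric on $\{1,2,\dots\}$ with mean $2^j$. Otherwise $\xi=0$. Thus

$$E\xi\le1,\qquad P(\xi\ge2^j)\ge1/(3m2^j).\tag{5.1}$$

An independent Markov chain $M_i$, with $M_0=\emptyset$, names the track which is *faulty* at the $i$th live toss. From $\emptyset$ it moves to each track of level $j$ with probability $\gamma/(m2^j)$. From such a track it returns to $\emptyset$ with probability $2^{-j}$. Otherwise it stays where it is. Summing over the possible starting times of a fault gives

$$P(M_{i'}\ne\emptyset\mid M_i=\emptyset)\le3\gamma\qquad(i'\ge i).\tag{5.2}$$

At the $i$th live toss every track other than $M_i$ pays $1$. All other payoffs are $0$.

The player starts on a uniformly chosen track and sees only his payoffs. Before each later toss he may *switch*, which moves him to a uniformly chosen different track. A *miss* is a live toss at which he is on the faulty track.

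LEMMA 5.1. *For every player, the expected number $G$ of misses among the first $2T$ live tosses is at least $cT/m^2$.*

PROOF. We may condition on the player's own randomization. A *run* is a maximal stretch of tosses without a switch. The *age* of a live toss is its rank among the live tosses of its run. After a payoff of $1$, the player's *patience* is the number of further tosses he would make before switching if all of them paid $0$.

We shall count the first $T$ live tosses by kinds, and only these tosses are counted below. Two observations are needed. First, by (5.1),

(a) a toss with patience less than $2^j$ is the last live toss of its run with conditional probability at least $1/(3m2^j)$.

Next, call the $i$th live toss *exposed* if $M_i=\emptyset$, the player's track has some level $j$, and his patience is at least $2^j$. Put $d=2^{j-2}$. After an exposed toss, his track becomes faulty at the next live toss with probability $\gamma/(m2^j)$. It remains so for at least $d$ live tosses with probability at least $3/4$. By Markov's inequality, these fall within the next $4d$ tosses with probability at least $2/3$, and they are then all misses. An exposed toss thus leads on average to at least $\gamma/(8m)$ misses. Different exposed tosses lead to different faults, so

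(b) the expected number of exposed tosses is at most $8mG/\gamma$.

*Tosses at or after the first miss of their run.* By (5.2), those with $M_i\ne\emptyset$ number at most $3\gamma T$ on average. Those which are exposed are covered by (b). Each of the rest has patience less than $2^j$, where $j$ is the level of the track, and comes after a miss in the same run which was the last toss of a fault. A miss is the last toss of its fault with conditional probability $2^{-j}$. After that, by (a), the run contains on average at most $3m2^j$ such impatient tosses. The expected number of all tosses at or after a first miss is therefore at most

$$3\gamma T+(8/\gamma+3)mG.\tag{5.3}$$

*The other tosses.* Condition on the whole past at the start of a run, not including the new track. Define the *shadow* of the run as the run which the player would make on a track that is never faulty. It is determined by the pauses, so it is independent of the new track and of the future of $M$. The actual run agrees with its shadow up to the first miss. Let $R$ be the number of counted tosses in the shadow, and $\mathcal R$ the expected sum of $R$ over all runs. The tosses not covered by (5.3) number at most $\mathcal R$ on average.

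Put $A_j=12m2^j$. A toss of the shadow is *young* if its age is at most $A_2$. Otherwise its age lies in $(A_j,2A_j]$ for some $2\le j<m$. It is then called *patient* if its patience is at least $2^j$, and *impatient* if not. By (a), the expected number of impatient tosses in a shadow is at most

$$\sum_j3m2^jP(R>A_j)=\frac14E\sum_jA_j1_{\{R>A_j\}}\le\frac12ER.$$

The young and patient tosses of all shadows thus number at least $\mathcal R/2$ on average.

Let $i_0$ be the number of live tosses before the run, and let $\zeta$ be the first index $i\ge i_0$ with $M_i=\emptyset$. Call a toss of the shadow *early* if its index is at most $\zeta$. With probability at least $\frac12$ the new track differs from $M_{i_0}$. In that case each early toss $i$ belongs to the actual run, and has $M_{i-1}\ne\emptyset$. By (5.2), the early tosses of all shadows number at most $6\gamma T$ on average.

Now condition also on the shadow and on $\zeta$, and consider a young or patient toss with index $i>\zeta$. If it is patient, let $j$ be as above and $i'=i$. If it is young, let $j=2$ and $i'=i-1$. One of the three tracks of level $j$ differs both from the previous track and from $M_{i_0}$. It is the new track with probability at least $1/k$. The probability that it has no fault from $\zeta$ to $i'$, and that $M_{i'}=\emptyset$, is at least

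$$1-2A_j\gamma/(m2^j)-3\gamma=\tfrac12.$$

Hence a patient toss is an exposed toss of the actual run with probability at least $1/(2k)$. A young toss is a miss of the actual run with probability at least $(1/2k)\cdot\gamma/(4m)$. Together with (b), this gives

$$\mathcal R/2\le6\gamma T+24mkG/\gamma.$$

Combining this with (5.3), we obtain $T\le15\gamma T+Cm^2G$. Since $15\gamma<1$, the lemma follows. ∎

We now embed the game in a chain, together with a phase which erases the player's knowledge of his track. The coins are numbered modulo $k$. An outcome consists of a payoff in $\{0,1\}$, a residue modulo $k$, and a flag showing whether the next toss is *active* or *dormant*.

In an active phase, pauses and faults proceed as above. At toss $t$ the tracks are assigned to coins by a map $\pi_t(y)=a_ty+a'_t$ with $a_t\ne0$, chosen uniformly and independently. Coin $\pi_t(y)$ shows the payoff of track $y$ and the residue $\pi_{t+1}(y)$. A player who next tosses the coin so named stays on his track. Any other coin puts him on a uniformly distributed different track, since he has seen only one value of $\pi_{t+1}$. The residues he sees are uniform and independent of the past. If the first map is uniform and independent of what he knows, he is therefore playing the game of Lemma 5.1.

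After each live toss the active phase ends with probability $1/T$. A dormant phase then begins, with *key* $\pi_{t+1}(0)$. At a dormant toss all payoffs are $0$. Coin $0$ shows a fresh uniform residue, which is added to the key, and the other coins show $0$. After each dormant toss, with probability $1/T$, a new game of tracks begins. Its first map is uniform among those which send $0$ to the key.

The hidden state need hold only the current map, the value of $M$ and the level of the current pause, or else the key. There are at most $k^3m+k\le Cm^4$ states and $4k$ outcomes.

LEMMA 5.2. *Let a randomized rule with memory $r$ be used. Condition on everything before a dormant phase, and on the length of that phase, assumed greater than $r^2$. Let $W$ and $Y$ be the record and the key at its end. Then the distribution of $(W,Y)$ is within $k2^{-r}$, in total variation, of one in which $Y$ is uniform and independent of $W$.*

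PROOF. By Fourier inversion it suffices to show that $\sum_w|E[\chi(Y);W=w]|\le2^{-r}$ for each nontrivial character $\chi$. Let $X_1,X_2,\dots$ be the residues added to the key. The event that a coin other than $0$ is first used at toss $t$ of the phase contributes nothing, since this event and $W$ are jointly independent of $X_t$.

Given the residues, the probability that only coin $0$ is used is a product of factors in $[0,1]$. Each factor depends on at most $r$ consecutive residues. Condition on all the residues except $X_1,X_{1+r},\dots,X_{1+(r-1)r}$. On the event in question this determines $W$, and each factor involves at most one of the remaining residues. Apart from a constant of modulus $1$, the conditional expectation is then a product of $r$ terms $E[\chi(X)f(X)]$ with $0\le f\le1$. Each term equals $E[\chi(X)(f(X)-\frac12)]$, and so has modulus at most $\frac12$. ∎

THEOREM 5.1. *For every sufficiently large $r$ there is a hidden Markov chain with at most $C\log^4r$ states, and at most $C\log r$ coins and outcomes, on which every rule with memory $r$, randomized or not, has loss at least $c/\log^2r$.*

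PROOF. Take $m=\lceil\log_2(2r^2)\rceil$. A plan which knows the initial state can toss coin $0$ in dormant phases, keep the key, and stay on track $0$ in active phases. It collects $1$ at every live toss. The loss of a rule is therefore its limiting frequency of misses.

A dormant phase is longer than $r^2$ with probability at least $1-r^2/T\ge\frac12$. Independently, the next active phase has at least $2T$ live tosses with probability at least $\frac1{16}$. Given this, those tosses are distributed as in an unending game. By Lemmas 5.1 and 5.2, the expected number of misses in the cycle, whatever the past, is at least

$$\tfrac1{32}\big(cT/m^2-2Tk2^{-r}\big).$$

For large $r$ the second term is negligible. The lengths of the cycles are independent and identically distributed, with mean at most $3T$, and the theorem follows. ∎

This loss is due to the shortness of the memory and not to ignorance of the initial state, since by Theorem 4.2 a longer memory makes it arbitrarily small. Nor are many coins essential.

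THEOREM 5.2. *For every sufficiently large $r$ there is a hidden Markov chain with two coins, at most $C\log^8r$ states and at most $C\log r$ outcomes, on which every rule with memory $r$, randomized or not, has loss at least $c/\log^3r$.*

PROOF. Keep the dormant phases, with coin 1 in the role of coin $0$. Replace each active toss by a round of $k+1$ tosses, using a device of Brassard, Crépeau and Robert [1].

The first $k$ tosses of a round pay nothing. At the last toss both coins show the flag, and one of them, chosen uniformly, pays $1$ while the other pays $0$. To the $i$th of the original coins attach a message $y_i$, coded as a residue modulo $3k$. The message contains the residue which that coin would have shown. It also names the paying coin if the original coin would have paid $1$, and contains a blank otherwise. At toss $i\le k$, coin 1 shows a fresh uniform residue $X_i$ modulo $3k$, and coin 2 shows $y_i+X_1+\dots+X_{i-1}$.

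A player who first uses coin 2 at toss $i\le k$ learns $y_i$. Everything else he sees in these $k$ tosses is independent noise, since each further use of coin 2 involves a new $X$ which he has not seen. A player who does not use coin 2 in these tosses may be regarded as learning $y_k$ and ignoring it.

A round thus amounts to one toss in the original chain, and each miss costs at least $\frac12$ in expectation. The cycles are at most $k+1$ times as long as before, so the proof of Theorem 5.1 gives a loss of at least $c/m^3$. The hidden state holds two maps, $M$, the level of the pause, the position in the round, the running sum and the paying coin. This makes at most $Cm^8$ states. ∎

The dependence on $n$ in Theorem 4.2 is also of the right kind when the numbers of coins and outcomes may grow. In the chain of Theorem 5.1, delete the pauses and faults, let only track $0$ pay, and take $k$ prime between $8T$ and $16T$. A player starting on a uniform track finds track $0$ within $2T$ tosses with probability at most $\frac14$. The same proof then gives a loss bounded away from $0$, with $n\le k^2=O(r^4)$.

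For each small fixed $\varepsilon$, the memory needed in the worst case thus lies between two powers of $n$. When $n$ is a suitable multiple of $\varepsilon^{-2}$, its logarithm lies between $c\varepsilon^{-1/2}$ and $C\varepsilon^{-1}\log(1/\varepsilon)$. The correct power of $\varepsilon$ remains open.
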